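\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\begin{frontmatter}
\title{Basins of Attraction in Lattices of Pulse-Coupled Oscillators with Decreasing Phase Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study identical pulse-coupled oscillators with a strictly decreasing phase response curve of one sign, on periodic lattices of any dimension. One regular, vortex-free cycle of firings forces convergence to a plane wave at any coupling strength, subject in the inhibitory case to bounds on the time gaps between neighbors. For weak coupling the chessboard therefore survives perturbations of almost a quarter period, whatever the size. We prove that it has strictly the largest basin in two cases. The first is that of even rings with weak inhibition that vanishes at reset and satisfies a growth condition; here the bound on the coupling is independent of the size. The second is that of even lattices of any dimension, with a response that is weak and steep enough in terms of the size. For inhibition of this second kind that vanishes at reset, we classify the limits of almost all orbits on any connected graph.
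\end{abstract}
\end{frontmatter}

\section{Introduction}

Pacemaker cells, neurons and fireflies are often modeled as oscillators that interact only when one of them reaches a threshold. With all-to-all coupling the long-time behavior of such populations is fairly well understood. Mirollo and Strogatz \cite{MS} gave conditions for almost sure synchronization. In the opposite regime there are global contraction results \cite{Mauroy} and, for small populations, exact basin volumes \cite{OKeeffe}.

On a lattice many patterns compete. D\'{\i}az-Guilera, Arenas, Corral and P\'erez \cite{DACP} examined those with two phases, and found them linearly stable when the phase response curve (PRC) decreases and unstable when it increases. Their simulations \cite{DACP,Corral} suggested that the chessboard has the largest basin of attraction, and that small fluctuations turn the other structures into it. The analysis of the basins was left open.

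Local stability has since been studied for waves on rings \cite{DPA,Goel} and for nondegenerate periodic patterns on general networks with delays \cite{MT}, where inhibition also leads to convergence towards periodic orbits \cite{JMT}. These works do not determine which pattern is selected. Closest to this question are Guardiola and D\'{\i}az-Guilera \cite{GD}, who estimated the basins of a unidirectional ring with linear PRC by a heuristic count of firing orders, and left higher dimensions open. For a ring with continuous, odd and monotone coupling, Groisman \cite{Groisman} obtained the basins rigorously from the conservation of the winding number. With pulses of finite size neighbors can overtake each other, and that conservation law fails.

Our purpose is to replace the stable half of the linear criterion of \cite{DACP} by global statements. Section 2 describes the model in terms of firing times, and Sect.~3 labels the fixed points by winding numbers. In Sect.~4 we prove nonlinear stability, with no smallness condition on the distance to the pattern, and deduce the robustness of the chessboard at weak coupling. In Sect.~5 we prove that its basin is the largest, first on all even rings for a class of weak inhibitory PRCs, and then in every dimension for PRCs that are sufficiently weak and steep relative to the size. Section 6 collects the conclusions.

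\section{The model}

Consider $N\ge3$ oscillators on a connected graph of maximum degree $z$. By \emph{the lattice} we mean $(\mathbb Z/L\mathbb Z)^d$ with $L\ge3$ and nearest-neighbor links, so that $N=L^d$ and $z=2d$. It is \emph{even} if $L$ is.

Each phase $\phi_i\in[0,1)$ grows at unit speed. On reaching $1$ the oscillator fires, and each neighbor changes its phase according to
\begin{equation}
\phi\longrightarrow h(\phi)=\phi+\Delta(\phi),
\end{equation}
truncated to $[0,1]$. Simultaneous pulses act by composition, and a unit brought to $1$ fires in the same instant. All the units that fire in an instant end it at phase $0$, which is the refractory rule of \cite{DACP}.

Throughout, $\Delta$ is $C^1$ on $[0,1]$ with $-1<\Delta'<0$, and is either excitatory ($\Delta>0$) or inhibitory ($\Delta\le0$). The coupling strength is $\delta=\max|\Delta|$, and in the inhibitory case we write $D=-\Delta$. The \emph{basin} of a periodic orbit consists of the initial phases whose firing times approach its own, up to a time shift. Volumes refer to Lebesgue measure on $[0,1)^N$.

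A description by firing times will be more convenient. Extend $\Delta$ to a $C^1$ function on $\mathbb R$, with $-1<\Delta'<0$ and no new zeros. For a unit that fires at $t$ and receives pulses at $s_1\le\dots\le s_q$, put
\[
u_0=t,\qquad p_l=s_l-u_{l-1},\qquad u_l=s_l-h(p_l),
\]
\begin{equation}
F(t;s_1,\dots,s_q)=u_q+1=t+1-\sum_l\Delta(p_l). \label{F}
\end{equation}
We extend $F$ symmetrically to unordered $s_l$. The arguments are \emph{admissible} if all $p_l$ and $h(p_l)$ lie in $(0,1)$. In that case $p_l$ is the phase at which the $l$th pulse arrives, and $F$ is the next firing time.

The derivatives of $u_l$ with respect to $u_{l-1}$ and $s_l$ are $h'(p_l)$ and $1-h'(p_l)$, both positive. The function $F$ is continuous and piecewise $C^1$, so integration along a segment gives
\begin{equation}
F(y)-F(y')=\sum_l\lambda_l\,(y_l-y'_l),\qquad \lambda_l>0,\quad \sum_l\lambda_l=1. \label{mean}
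\end{equation}
The weights stay away from zero while the differences $s_l-t$ stay bounded. Averaging of this kind also underlies \cite{MT,JMT,TWG}.

Finally, suppose that the coupling is inhibitory with $\Delta(0)=0$. A firing of $i$ alone changes the scheduled times $x_j=t+1-\phi_j$ by $x_i\to x_i+1$ and, for its neighbors, by $x_j\to x_i+1-h(1+x_i-x_j)$. This map is a local diffeomorphism. A first simultaneous firing requires some finite composition of such maps to land on a hyperplane $x_i=x_j$. Hence \emph{almost every orbit has no simultaneous firings}. Since a pulse leaves its receiver below $h(1)=1-\delta$, neighbors on such an orbit always fire more than $\delta$ apart.

\section{Fixed points}

\subsection{The return map}

Take an acyclic orientation of the graph, and set $k_{ij}=0$, $k_{ji}=1$ when $i\to j$. If neighbors fire alternately, with $i$ before $j$ whenever $i\to j$, we expect
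\begin{equation}
t_i^{n+1}=F\bigl(t_i^n;\,(t_j^{\,n+k_{ij}})_{j\sim i}\bigr). \label{rec}
\end{equation}
Solving these equations in an order compatible with the orientation defines a map $t^{n+1}=R(t^n)$ on $\mathbb R^N$. We call
\[
g_{ij}^n=t_j^{\,n+k_{ij}}-t_i^n
\]
the \emph{gaps}. They are the differences $s_l-t$ in (\ref{F}). Because $k_{ij}+k_{ji}=1$, the differences $F-s_l$ are gaps too.

Let $t_i^0<t_i^1$ be consecutive firing times of each unit along an orbit, with $t_i^0\ne t_j^0$ for neighbors, and orient $i\to j$ when $t_i^0<t_j^0$. These times form a \emph{regular cycle} if, for each $i$, the firings of its neighbors in $[t_i^0,t_i^1]$ are exactly the $t_j^{\,k_{ij}}$, and these arguments are admissible. Then $t^1=R(t^0)$.

If all later steps of (\ref{rec}) are admissible, they give the true firing times. Indeed, consider the first instant at which the true and computed firings of some unit $i$, after $t_i^1$, disagree. Its neighbors are past their times $t_j^0$, so until then it has received exactly the computed pulses, and it cannot miss a computed firing. Nor can it be the first unit of an avalanche to make an extra firing, since admissibility keeps its phase below $1$.

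By (\ref{mean}), $R(y)-R(y')=P(y-y')$ with $P$ a stochastic matrix. Therefore
\begin{equation}
\begin{gathered}
\text{for two solutions of (\ref{rec}), }\max_i(\tilde t_i^n-t_i^n)\text{ never increases}\\
\text{and }\min_i(\tilde t_i^n-t_i^n)\text{ never decreases.}
\end{gathered}\label{max}
\end{equation}
If both solutions have bounded gaps, the entries $P_{ii}$ and $P_{ij}$, $j\sim i$, exceed a fixed $\kappa>0$. A product of $N$ such matrices has all entries at least $\kappa^N$, so the maximum and the minimum approach each other exponentially. Taking $\tilde t^n=t^{n+1}$, we see that all the intervals $t_i^{n+1}-t_i^n$ tend exponentially to one value $T$, and so $t^n-nT$ converges. The same contraction applied to two limits gives uniqueness.

\begin{lemma}\label{conv}
For a solution of (\ref{rec}) with bounded gaps, $t^n-nT$ converges exponentially to a vector $t^*$ with $R(t^*)=t^*+T$. Such a fixed point is unique up to a time shift.
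\end{lemma}

We call an admissible fixed point a \emph{locked state}. Admissibility is an open condition, so by (\ref{max}) a locked state is an exponentially stable periodic orbit of the model.

\subsection{Winding numbers}

A configuration in which neighbors have different phases defines an orientation, with $i\to j$ when $\phi_i>\phi_j$. The fractional part of $\phi_i-\phi_j$ is then $\phi_i-\phi_j+k_{ij}$. The \emph{winding number} of a closed path is the sum of the $k_{ij}$ along it, and a \emph{sector} is the set of configurations with given winding numbers. Sectors are the chambers of the toric graphic arrangement. Their number is $\mathcal T(1,0)$, where $\mathcal T$ is the Tutte polynomial of the graph \cite{DMR}.

Two orientations have the same winding numbers exactly when $k'_{ij}=k_{ij}+n_i-n_j$ with integers $n_i$. This only renumbers the firings in (\ref{rec}), so a sector has at most one locked state. Different sectors have different locked states, since the gaps along a closed path add up to $T$ times its winding number.

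To connect initial phases with regular cycles, let $\theta_i(t)$ be the phase of $i$ plus the number of its firings. A pulse changes it by at most $\delta$. Suppose that all neighbors start more than $7z\delta$ apart on the circle, which implies $14z\delta<1$. The first unit to fire a fourth time has received at most $3z$ pulses, so it does so after time $3-3z\delta>5/2$. Thus
\[
|\theta_i(t)-\phi_i(0)-t|\le3z\delta\qquad(0\le t\le5/2).
\]
Every unit fires at least twice in this interval, each time within $3z\delta$ of its uncoupled firing time, so neighbors keep their uncoupled order. The gaps lie in $(z\delta,1-z\delta)$, and $p_l$ and $h(p_l)$ are within $z\delta$ of the corresponding gap. This gives admissibility.

\begin{lemma}\label{start}
If all neighbors start more than $7z\delta$ apart on the circle, the first two firings of the units form a regular cycle with the orientation of the initial phases. Each gap is within $6z\delta$ of $\phi_i-\phi_j+k_{ij}$.
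\end{lemma}

\subsection{Volume of the sectors}

For an antisymmetric function $c_{ij}$ on the links, define the convex polytope
\[
K(c)=\{y\in\mathbb R^N:\ y_1=0,\ |y_i-y_j+c_{ij}|<1/2\ \text{ for all } i\sim j\}.
\]
Reduction modulo $1$ maps $K(k-\frac12)$ bijectively onto the sector of $k$, taken modulo common rotations. The sector therefore has volume $|K(k-\frac12)|$, measured in dimension $n=N-1$. On a ring this is an Eulerian number divided by $(N-1)!$, the weight proposed in \cite{GD}.

On an even lattice, the sector of the chessboard is the one in which $k-\frac12$ has zero sum along every closed path. Its polytope is a translate of $K(0)$, and we write $V_0=|K(0)|\ge2^{1-N}$. In any other sector the sum along some simple closed path is a nonzero integer. Since $\frac12(K(c)-K(c))\subset K(0)$, the Brunn--Minkowski inequality gives
\begin{equation}
|K(c)|\le V_0\qquad\text{for all }c. \label{BM}
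\end{equation}
This is a cyclic counterpart of the fact that bipartite orientations have the most linear extensions \cite{Stach,Iriarte}.

We need a quantitative form of (\ref{BM}). Figalli, Maggi and Pratelli \cite{FMP} proved that convex bodies in $\mathbb R^n$, $n\ge2$, with $|K'|\le|K|\le2|K'|$ satisfy
\[
|K+K'|^{1/n}\ge\bigl(|K|^{1/n}+|K'|^{1/n}\bigr)\Bigl(1+\frac{A^2}{C_n}\Bigr),
\qquad A=\inf_x\frac{|K\,\triangle\,(x+\lambda K')|}{|K|},
\]
where $\lambda^n=|K|/|K'|$ and $C_n$ is bounded by a fixed power of $n$.

On the lattice, let $c$ have sum at least $1/2$ along a simple closed path, and suppose that $|K(c)|=(1-\eta)V_0$ with $\eta\le1/(4N)$. Take $K=K(0)$ and $K'=K(c)$. From $K+K'\subset2K(c/2)$ and (\ref{BM}) we get $A^2\le2C_n\eta$.

On the other hand, $x+\lambda K'$ is given by $|y_i-y_j+c'_{ij}|<\lambda/2$, where $c'_{ij}=\lambda c_{ij}-x_i+x_j$ and $1\le\lambda\le1+2\eta$. Some link of the path has $c'_{ij}\ge1/(2N)$. Hence $x+\lambda K'$ misses the points of $K$ with
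\[
y_i-y_j\ge\tfrac12-\tfrac1{4N}.
\]
Choose $y$ uniformly in $K$, pinning a site other than $i$. Given the remaining coordinates, $y_i$ is uniform on an interval of length at most $1$ with upper end $\frac12+\min_{l\sim i}y_l$. By symmetry the minimum is attained at $j$ with probability $1/z$. Thus $A\ge1/(4zN)$, and $\eta\ge1/(32z^2N^2C_n)$.

\begin{lemma}\label{gap}
There is an absolute constant $\nu$ such that, on the lattice, $|K(c)|\le(1-N^{-\nu})V_0$ whenever the sum of $c$ along some simple closed path is at least $1/2$ in absolute value.
\end{lemma}

\section{Stability of the periodic structures}

\subsection{The chessboard and the plane waves}

An orientation of the lattice is \emph{vortex-free} if every elementary square has winding number $2$. On a ring this is no restriction. Writing $k(i,e)=k_{i,i+e}$, the condition says that
\[
k(i,e)+k(i+e,e')=k(i,e')+k(i+e',e)
\]
for all unit vectors $e,e'$. It follows by substitution that if $t^n$ solves (\ref{rec}), then so does its translate
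\[
\tilde t_i^{\,n}=t_{i+e}^{\,n+k(i,e)}.
\]
But $\tilde t_i^{\,n}-t_i^n$ is the gap $g^n_{i,i+e}$. By (\ref{max}), \emph{the gaps in each direction never leave their initial range}. Comparison with a translate is a device familiar from Frenkel--Kontorova chains \cite{BM}. Here it will prevent both overtaking and avalanches.

Start from a regular cycle, so that all the gaps remain positive. For excitatory coupling we have at every step
\begin{equation}
0<p_1<h(p_1)\le p_2<\dots<h(p_q)=1-(F-s_q)<1, \label{exc}
\end{equation}
which is admissibility. For inhibitory coupling assume that every initial gap $g$ satisfies
\begin{equation}
g<1,\qquad h^z(g)>0, \label{inh}
\end{equation}
where $h^z$ is the $z$th iterate. The second condition is automatic when $\Delta(0)=0$. Both conditions persist, and they imply $h^l(g)>0$ for $l\le z$. Induction on $l$ gives
\[
0<h^l(p_1)\le h(p_l)\le p_l\le s_l-t<1,
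\]
so again every step is admissible.

Lemma \ref{conv} now applies. The limiting gaps lie in the initial ranges, so the limit is a locked state. Its translate is also a fixed point, and by uniqueness the gap in direction $e$ is a constant $g_e$. The limit is thus a \emph{plane wave}. Going once around the lattice we find $Lg_e=m_eT$, where $m_e$ is the winding number of a straight line in direction $e$.

\begin{theorem}\label{wave}
Suppose that an orbit on the lattice makes one vortex-free regular cycle, satisfying (\ref{inh}) if the coupling is inhibitory. Then, for any dimension, size and coupling strength, it converges exponentially to the plane wave with gaps $m_eT/L$. If $m_e=L/2$ for all $e$, the limit is the chessboard.
\end{theorem}

The cycle need not be close to the limit. Its firing times may differ from those of the wave by a number of periods proportional to $L$.

\subsection{Other two-phase structures}

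Let the lattice be even and $14z\delta<1$. We measure the distance between two configurations by the largest circular distance between corresponding phases. By Lemma \ref{start} and Theorem \ref{wave}, the chessboard attracts all the points of its sector whose neighbors are more than $7z\delta$ apart. They correspond to the polytope $(1-14z\delta)K(0)$. In particular, let $\chi_i\in\{0,\frac12\}$ according to the parity of $i$. Then the basin contains the open ball of radius
\[
r=\tfrac14-\tfrac72z\delta
\]
around every rotation of $\chi$.

In the other structures of \cite{DACP} the sites have two colors, and each site has exactly $a$ neighbors of the opposite color, with $1\le a<z$. The colors fire alternately at intervals $\phi^*$, where $\phi^*+h^a(\phi^*)=1$. Since $|\phi^*-\frac12|\le z\delta/2$, the numbers $\phi_i-\chi_i$ are within $z\delta/2$ of two antipodal points. Such a structure is therefore within $\frac14+z\delta/2=r+4z\delta$ of a rotation of $\chi$, and so is the synchronized state.

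For an arbitrary configuration, the $N$ numbers $\phi_i-\chi_i$ lie in an arc of length at most $1-1/N$. Its distance to the basin of the chessboard is thus at most $\frac12-\frac1{2N}-r$, which is less than $r$ when $14zN\delta<1$.

It remains to see whether the structures with $a<z$ attract at all. For inhibition with $\Delta(0)=0$ their basins have zero volume, because on almost every orbit neighbors fire more than $\delta$ apart.

For excitation, perturb the phases by at most $\Delta(1)/2$ midway between two firings. By averaging, each scheduled firing time stays within $\Delta(1)/2$ of its nominal value. As $\Delta(1)<\phi^*$, the colors keep alternating, and (\ref{exc}) excludes avalanches between them. The first unit to fire in a connected component of one color finds the others at phase at least $1-\Delta(1)$, so the whole component fires with it.

The new deviation of a component from its nominal time is then a minimum, over its sites, of weighted means (\ref{mean}). Each mean involves the old deviation of the component and those of the site's neighbors of the opposite color, with weights at least some $\kappa>0$. The ranges of the deviations are therefore nested. If $M$ is their present maximum, a value at most $M-x$ produces values at most $M-\kappa x$ in the same component and in all adjacent ones. The range shrinks by a fixed factor every $N+1$ periods, and the structure is recovered exponentially.

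\begin{theorem}\label{robust}
Let the lattice be even and $14z\delta<1$.

(a) The basin of the chessboard has volume at least $(1-14z\delta)^{N-1}V_0$ and contains a ball of radius $\frac14-\frac72z\delta$. If $14zN\delta<1$, no other basin contains a ball that large.

(b) The two-phase structures with $1\le a<z$, and the synchronized state, lie within $4z\delta$ of the basin of the chessboard.

(c) For excitatory coupling these two-phase structures recover exponentially from perturbations of size at most $\Delta(1)/2$ applied midway between firings. For inhibitory coupling with $\Delta(0)=0$ their basins have zero volume.
\end{theorem}

\section{Basins of attraction}

To compare whole basins we must also account for the initial conditions omitted in Lemma \ref{start}, for which the firing order can change.

\subsection{One-dimensional lattices}

Consider an inhibitory ring with
\begin{equation}
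\Delta(0)=0,\qquad\delta<\tfrac14,\qquad 2D(2\delta)\le D(1-\delta). \label{ring}
\end{equation}
These conditions hold whenever $D$ is convex, $D(0)=0$ and $\delta\le1/5$, and so include the linear PRC of \cite{GD}. Take an orbit without simultaneous firings. Successive firings of a unit are at least $1$ apart. In a time shorter than $2$ a unit receives at most four pulses, so it is never silent for longer than $1+4\delta$.

We claim that neighbors fire alternately after time $2$. Otherwise some unit $i$ has consecutive firings $t<t'$, with $t'>3$ and hence $t>1$, between which a neighbor fires twice. Let $j$ be the first neighbor to do so, at times $s<s'$. The other neighbor of $i$ fires at most once in $(t,s')$. Since $i$ has not fired by $s'$, we have $s'-t-D(s-t)-\delta<1$. Using $s-t>\delta$,
\[
s'-s<1+\delta-h(s-t)<1+D(\delta).
\]
A first pulse received by $j$ in $(s,s')$ would arrive at a phase above $\delta$ and violate this bound. So $s'=s+1$, and both neighbors of $j$ are silent on $[s,s+1]$.

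The last firings of these two neighbors then lie in $[s-4\delta,s)$, where $j$ does not fire. Let the earlier one be that of unit $o$, at time $s-g$. Unit $j$ receives both pulses and still reaches threshold at $s$. As $h'<1$, this requires $h^2(1)+g>1$, that is,
\[
g>g_0=\delta+D(1-\delta).
\]
Unit $o$ receives at most one pulse in $(s-g,s)$, and one at $s$. By (\ref{ring}) its phase just after $s$ is at least
\[
h^2(g)>h^2(g_0)\ge g_0-2D(2\delta)\ge\delta.
\]
It receives at most one pulse in $(s,s+1)$, so it fires before $s+1$. This contradiction proves the claim.

Let $t_i^0<4$ be the first firing of $i$ after time $2$. From there on the orbit obeys (\ref{rec}) with bounded gaps, and as in Sect.~4.1 it converges to a plane wave. The limiting gaps exceed $\delta$ and $T<2$. Thus $0<p_1\le T/2<1$ and $h(p_2)<h(1)$, so the wave is a locked state. It is labeled by
\[
W=\sum_iX_i,\qquad X_i=\tfrac12\,\mathrm{sign}(t_i^0-t_{i+1}^0).
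\]
For even $N$ the label $W$ is an integer, and $W=0$ is the chessboard.

Now draw the initial phases independently and uniformly, with $N$ even and $\delta\le1/100$. The law of $W$ is symmetric by reflection, and we must show that its only mode is $0$. Below, $c$ and $C$ are positive absolute constants. Up to time $4$ each unit receives at most eight pulses, and so is delayed by less than $0.1$.

Cut the ring into blocks of $43$ sites and one shorter remainder. Call a block a \emph{wall} if its phases lie alternately in $I=(0.2,0.3)$ and $I'=(0.7,0.8)$, beginning and ending with $I$. Blocks are walls independently, with a fixed positive probability.

In a wall the two kinds of site fire during $n+(0.7,0.9)$ and $n+(0.2,0.4)$ respectively, for $n=0,\dots,3$. Its $42$ internal links therefore contribute zero to $W$. Moreover, only one kind fires in each half unit of time. The motion of a site at distance at least two from the ends, during such a half unit, is determined by its own phase and those of its two neighbors at the start. Up to time $4$, then, site $11$ depends only on the initial phases of sites $3,\dots,19$, and site $33$ only on those of sites $25,\dots,41$.

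Condition on which blocks are walls, assuming there are at least two. Then $W=\sum_sY_s$, where $Y_s$ is the sum of the $X_i$ over the stretch of $\ell_s$ links joining two successive walls. These variables have three properties.

(i) They are independent, since $Y_s$ depends only on the initial phases strictly between the midpoints of its two walls. Also $|Y_s|\le\ell_s/2$.

(ii) Each is symmetric, by reflection of its stretch, except possibly the one that contains the remainder.

(iii) If the stretch contains just one block, then $Y_s$ takes each of the values $0$ and $1$ with probability at least $c$. Indeed, continuing the alternation of $I$ and $I'$ through the block gives $0$. Replacing a consecutive pair $I',I$ by $(0.4,0.45),(0.55,0.6)$ gives $1$. In both cases the delays are too small to alter the order of neighbors. Consequently $|\mathbb E e^{i\xi Y_s}|\le e^{-c\xi^2}$ for $|\xi|\le\pi$.

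Outside an event of probability $Ce^{-cN^{1/4}}$, all the stretches have $\ell_s\le N^{1/4}$, and at least $cN$ of them are of type (iii). For $|\xi|\le N^{-1/4}$ the factors $\mathbb Ee^{i\xi Y_s}$ then have positive real part, and all but one are real, so their product has positive real part. For all $|\xi|\le\pi$ the product has modulus at most $e^{-cN\xi^2}$. Hence
\[
\psi(\xi)=\mathbb E\cos\xi W\ge-Ce^{-cN^{1/4}}\qquad(|\xi|\le\pi).
\]
In addition $\psi\ge1/2$ for $|\xi|\le1/N$, because $|W|\le N/2$. For $1\le|m|\le N/2$ we obtain
\[
\mathbb P(W=0)-\mathbb P(W=m)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\xi)(1-\cos m\xi)\,d\xi\ge cN^{-3}-Ce^{-cN^{1/4}}.
\]
This is positive for $N\ge N_0$, with $N_0$ independent of the PRC. For $N<N_0$, Lemma \ref{start} and Theorem \ref{wave} show that each basin differs in volume from its sector by at most $28N\delta$. Lemma \ref{gap} settles these finitely many sizes once $\delta$ is small.

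Integrating the bound on the modulus also gives $\mathbb P(W=0)\le CN^{-1/2}$. By (i), (ii) and the geometric tails of the $\ell_s$, we have $\mathbb EW^2\le CN$. Chebyshev's inequality then gives the mode a probability of at least $cN^{-1/2}$.

\begin{theorem}\label{oned}
On an inhibitory ring satisfying (\ref{ring}), almost every orbit converges exponentially to a plane wave. There is an absolute constant $\delta_0>0$ such that, if also $\delta\le\delta_0$, the chessboard has strictly the largest basin for every even $N$. The volume of this basin lies between $cN^{-1/2}$ and $CN^{-1/2}$.
\end{theorem}

\subsection{Higher-dimensional lattices}

In the presence of vortices we cannot compare an orbit with its spatial translates. We can still compare it with its translate in time, and this works on any connected graph.

Suppose that a regular cycle satisfies
\begin{equation}
\delta'=\max_i|t_i^1-t_i^0-1|<\delta. \label{lock}
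\end{equation}
By (\ref{max}), every step of (\ref{rec}) has $|\sum_l\Delta(p_l)|\le\delta'$. For excitation all the terms are positive, so $\Delta(p_1)<\Delta(0)$ and $p_1>0$. All the gaps are then positive, and (\ref{exc}) gives admissibility.

For inhibition the initial gaps exceed $\delta$, since a pulse leaves its receiver below $1-\delta$. We proceed in the order in which (\ref{rec}) is solved. If the gaps entering a step are at least $\delta$, all the $D(p_l)$ are nonnegative, with sum at most $\delta'$. Hence $p_l<1$ and $h(p_l)\ge\delta-\delta'>0$, and the step is admissible. The gaps that it produces satisfy $F-s_l\ge1-h(p_l)>\delta$, which continues the induction.

In both cases the gaps are bounded, and the same inequalities apply to the limit in Lemma \ref{conv}. So \emph{a regular cycle satisfying (\ref{lock}) leads to the locked state of its sector}.

We say that the PRC has \emph{width at most $w$}, where $\delta\le w\le1/(8N^2)$, if
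\begin{equation}
|\Delta(\phi)|\le\frac{\delta}{35N^5}\qquad\text{for } w\le\phi\le1-w. \label{steep}
\end{equation}
For example, the decreasing PRCs of Peskin's model computed in \cite{DACP} have $|\Delta|=|\gamma|^{-1}\ln(1+\beta e^{-|\gamma|x})$ with $\beta>0$. Here $x=\phi$ for excitation and $x=1-\phi$ for inhibition. They satisfy (\ref{steep}) with $w=\delta+|\gamma|^{-1}\ln(35N^5)$. An inhibitory example vanishing at reset is
\begin{equation}
\Delta(\phi)=-\delta\,\frac{e^{\gamma\phi}-1}{e^\gamma-1},\qquad\gamma\ge1,\quad\delta\le\frac1{2\gamma}, \label{example}
\end{equation}
for which one can take $w=\gamma^{-1}\ln(35N^5)$.

Let the width be at most $w$, and let all neighbors start more than $8zw\ge w+7z\delta$ apart. In the cycle given by Lemma \ref{start}, every pulse arrives at a phase in $(w,1-w)$. Thus (\ref{lock}) holds, and the orbit tends to the locked state of its initial sector. The excluded initial conditions have volume at most $8z^2Nw$. Every sector contains a configuration with $N$ equally spaced phases, and $8zw<1/N$, so every sector has a locked state.

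For inhibition with $\Delta(0)=0$ we can follow the excluded orbits as well. Take any orbit without simultaneous firings, and regard the lags $x_i=t-\theta_i(t)$ as points on the circle. They move only at pulses, and only forward. Call a pulse \emph{strong} if it arrives at a phase above $1-w$, which means that its sender lies less than $w$ behind its receiver. Put
\[
n=\lfloor4N^3w/\delta\rfloor+1\le5N^3w/\delta.
\]
There are at most $7nN^2$ pulses during $[0,7n]$. By (\ref{steep}), those that are not strong produce a total displacement of at most $w$.

Cut the circle at the arcs of length at least $4Nw$ that separate consecutive initial lags. There is at least one such arc. This divides the points into groups of width at most $4N(N-1)w$. As long as the front of no group has advanced by more than $3Nw$, strong pulses act only within groups.

Lift a group to the line, and let $y_1\le\dots\le y_q$ be its ordered positions. A strong pulse cannot raise $y_1$. If it raises $y_m$, its receiver has rank at most $m$ and its sender has rank at most $m-1$, so the new value is at most $y_{m-1}+w+\delta\le y_{m-1}+2w$. Allowing for the other pulses,
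\[
y_1(t)\le y_1(0)+w,\qquad y_m(t)\le\max\{y_m(0),\,y_{m-1}(t)+2w\}+w.
\]
Thus $y_m(t)\le y_q(0)+3mw$, and the bound on the fronts reproduces itself pulse after pulse. During $[0,7n]$ each lag therefore grows by at most
\[
\rho=4N^2w\le\tfrac12.
\]

The total delay of all the units is at most $N\rho<n\delta$. Hence it is less than $\delta$ in some window $[t_0-2,t_0+5]$. Every interval between successive firings of a unit that meets $[t_0,t_0+3]$ lies in this window, and is shorter than $1+\delta$. It cannot contain two firings of a neighbor, which would require a length above $1+2\delta$. The first two firings after $t_0$ thus form a regular cycle satisfying (\ref{lock}), and the orbit converges to a locked state.

This argument also locates the basins. The gaps of the cycle just found lie in $(0,1)$, since neighbors fire more than $\delta$ apart. For suitable integers $n_i$, its firing times satisfy $0\le t_i^m-(m+n_i-\phi_i(0))\le\rho$ for $m=0,1$. So $y_i=\phi_i(0)-n_i$ obeys
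\[
|y_i-y_j+k_{ij}-\tfrac12|<\tfrac12+\rho.
\]
Modulo $1$, this region depends only on the sector of $k$. The basin of the corresponding locked state has therefore volume at most
\[
(1+2\rho)^{N-1}\,\Bigl|K\Bigl(\frac{k-\frac12}{1+2\rho}\Bigr)\Bigr|.
\]

On an even lattice, Lemma \ref{gap} and Theorem \ref{robust}(a) now bound the ratio of any other basin to that of the chessboard by
\[
(1-N^{-\nu})\Bigl(\frac{1+8N^2w}{1-14zw}\Bigr)^{N-1}.
\]
This is less than $1$ when $w$ is below a fixed negative power of $N$. For the remaining couplings we use only the volume of the excluded set. The chessboard attracts a volume of at least $V_0-8z^2Nw$, and any other attractor at most $(1-N^{-\nu})V_0+8z^2Nw$. Recalling that $V_0\ge2^{1-N}$, we arrive at our last result.

\begin{theorem}\label{high}
Let the PRC have width at most $w$, with $\delta\le w\le1/(8N^2)$.

(a) On any connected graph there are exactly $\mathcal T(1,0)$ locked states, one for each sector, and all are exponentially stable. Outside a set of volume at most $8z^2Nw$, an orbit converges to the locked state of its initial sector.

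(b) If the coupling is inhibitory with $\Delta(0)=0$, almost every orbit converges to one of these states.

(c) There is an absolute constant $C$ such that, on an even lattice of any dimension, the chessboard has strictly the largest basin of all attractors if $w\le2^{-N}N^{-C}$. For inhibition with $\Delta(0)=0$ it is enough that $w\le N^{-C}$.
\end{theorem}

Part (c) covers Peskin's model with a decreasing PRC of either sign, for $\delta$ small and $|\gamma|$ large in terms of $N$. For the family (\ref{example}) it holds as soon as $\gamma$ exceeds a fixed power of $N$.

\section{Conclusions}

A decreasing PRC makes each perturbation of a firing time an average of earlier ones. By comparing an orbit with its own translates, in space or in time, we have turned this property into conditions under which the firing order never changes again. The final pattern is then fixed by winding numbers, and the comparison of basins is governed by parallel sections of a cube, of which the chessboard has the central one.

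This accounts for both observations made in the simulations of \cite{DACP,Corral}, within definite limits. The robustness of the chessboard, understood as tolerance to a single bounded perturbation, holds for all the PRCs considered here at weak coupling, in any dimension and for any even size. Its basin is the largest on all even rings under (\ref{ring}) and $\delta\le\delta_0$, and in any dimension for PRCs whose width is small in terms of $N$. We have not proved that it remains the largest in two or more dimensions when the PRC is fixed and the lattice grows. Vortices can then move during the transient, and controlling their motion is the main question left open.

\end{document}
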